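# When firing rates determine the learning window of single-trace plasticity rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic plasticity can be described by a rate rule, which gives the mean weight change as a function of the firing rates, or by a learning window, which gives the effect of a pair of spikes as a function of their lag. Rate rules are obtained from timing rules by an averaging step that usually cannot be undone. Here we show that it can be undone in the model of Vegué, Allard and Desrosiers, where the synapse reads only one exponentially decaying spike trace per neuron. We consider a class of rules that contains all bounded rules and all polynomial rules. Within this class, the mean drift of a clamped weight under independent Poisson firing, known on any open set of rates, determines the rule almost everywhere, and hence its window. In particular, the Bienenstock–Cooper–Munro rate rule forces an explicit window that favors the pre-before-post order, and a window with zero area at all rates must vanish. We then consider positive, continuous, bounded and integrable trace kernels whose tail is monotone and has a bounded decay rate. The drift at all large rates determines the rule if and only if an explicit plane curve has no self-intersection. Every log-convex kernel passes this test, and exponentials are the only log-concave kernels that do. For bounded rules and reliable traces, we also express the window, to all orders, through derivatives of the rate rule.

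**Keywords:** spike trace, spike-timing-dependent plasticity, BCM rule, shot noise, bounded completeness

## Introduction

The change in the strength of a synapse depends both on the firing rates of the two neurons and on the relative timing of their spikes [1, 2]. Rate-based models, such as the Bienenstock–Cooper–Munro (BCM) rule [3], describe the first dependence. Models of spike-timing-dependent plasticity (STDP) describe the second by means of a *learning window*.

Previous work has mostly related the two descriptions in one direction. On the one hand, a timing rule can be averaged over Poisson spike trains. For all-to-all pair rules, the product of the rates then appears multiplied by the area of the window [4], while nearest-neighbor and triplet rules give rate rules of the BCM type [5–7]. On the other hand, models based on calcium and other chemical signals reproduce both dependences with a common mechanism [8–10] (see [11] for a general mathematical framework). In general, averaging loses the timing information. For example, *balanced* pair rules, whose window has zero area, produce no drift under independent firing, yet they reshape a network through its correlations [12].

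Vegué, Allard and Desrosiers [13] considered an economical model in which each neuron has a single spike trace. The weight follows an ordinary differential equation driven by the two traces, with no direct access to the spikes. When the traces decay slowly they are reliable estimators of the firing rates, and this reduces the model to a rate rule that can be used in mean-field theory.

The aim of the present work is to find out what such a reduction loses. Can two single-trace synapses have the same rate rule and different learning windows?

We show that, for the exponential trace of [13], they cannot. This holds at any finite degradation time, for a class of rules that includes every bounded measurable rule and every polynomial one. The implication from STDP to BCM therefore has a converse in this model. We also characterize, within a broad class, the trace kernels that have this property. The exponential turns out to be a borderline case: adding positive exponential components preserves the property, whereas an exponential rise, however fast, destroys it.

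In statistical language, the main step is to decide whether the laws of a shot noise, indexed by its rate, are *boundedly complete* [14–16]. The closest mathematical work is that of Newman, Schwartz and Shapiro [17], who related the generation of the convolution algebra $L^1(0,\infty)$ to the univalence of a Laplace transform. The idea of combining univalence with polynomial approximation is theirs. We combine it with a size-bias identity for the trace, and we do not rely on their theorems. To our knowledge, the classification of kernels and its consequences for plasticity are new. Proofs that are not in the main text are given in the Supplementary Information (SI).

## The synapse model

### The spike trace

We measure time in units of the degradation time $\tau_p$, so that a firing rate $\nu$ becomes $\alpha=\tau_p\nu$. A neuron with spike times $t^k$ has the trace

$$R(t)=\sum_k h(t-t^k). \tag{1}$$

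The model of [13] corresponds to the *exponential kernel*, $h(t)=e^{-t}$ for $t>0$. More generally, we call *kernel* any function $h$ such that:

(i) $h$ vanishes on $(-\infty,0]$ and is positive, continuous, bounded and integrable on $(0,\infty)$;

(ii) for some $t_0,M>0$, $h$ is locally absolutely continuous on $[t_0,\infty)$ and satisfies $-Mh\le h'\le 0$ almost everywhere there.

We write $h_*=\sup h$ and $\kappa_n=\int h^n\,dt$. Let $X_\alpha$ be the stationary value of the trace under Poisson firing at rate $\alpha$. By Campbell's formula [18],

$$\mathbb E\,e^{-\lambda X_\alpha}=e^{-\alpha\Phi(\lambda)},\qquad \Phi(\lambda)=\int_0^\infty\big(1-e^{-\lambda h(t)}\big)\,dt. \tag{2}$$

The function $\Phi$ is entire. For the exponential kernel it is $\operatorname{Ein}(\lambda)=\int_0^1(1-e^{-\lambda u})\,du/u$, and $X_\alpha$ has the generalized Dickman distribution [19].

### The plasticity rule

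The weight evolves according to

$$\frac{dw}{dt}=g\big(R_{\rm pre}(t),R_{\rm post}(t),w\big). \tag{3}$$

We study the right-hand side at a clamped value of $w$, as is usual for slow learning [4], and we write it $g(x,y)$. Our statements apply to each value of $w$ separately.

We say that a rule is *tame* if it is a finite sum of Borel functions on $(0,\infty)^2$ of the following two types:

- bounded functions of $(x,y)$;
- products $f_1(x)f_2(y)$ in which each factor is either a polynomial or a bounded function.

Tame rules form a vector space. It contains the Oja-like rule of [13], threshold and saturating rules, and rectified rules such as $x\max(y-\theta,0)$. No smoothness is required.

### The rate rule and the learning window

Let the two neurons fire as independent Poisson processes of rates $\alpha$ (pre) and $\beta$ (post), with traces $X_\alpha$ and $Y_\beta$. The *rate rule* is the mean drift

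$$G(\alpha,\beta)=\mathbb E\,g(X_\alpha,Y_\beta). \tag{4}$$

Now add a presynaptic spike at time $0$ and a postsynaptic spike at time $s$. The *learning window* is the mean total effect of the pair, minus the effects of each spike alone:

$$W_{\alpha,\beta}(s)=\int_{\mathbb R}\mathbb E\big[g(X_\alpha+u,Y_\beta+v)-g(X_\alpha+u,Y_\beta)-g(X_\alpha,Y_\beta+v)+g(X_\alpha,Y_\beta)\big]\,dt, \tag{5}$$

where $u=h(t)$ and $v=h(t-s)$. Applied to a classical all-to-all pair rule, the same experiment returns its usual window.

There is a constant $\alpha_*\ge0$, depending only on $h$, such that Eq. (5) converges for every tame rule when $\alpha,\beta>\alpha_*$, and

$$\int_{\mathbb R}W_{\alpha,\beta}(s)\,ds=\partial_\alpha\partial_\beta G(\alpha,\beta) \tag{6}$$

(section S1 of the SI). For the exponential kernel we can take $\alpha_*=0$. Equation (6) is the counterpart of the relation found in [4]: the rate rule gives the area of the window. Our question is whether it also gives its shape.

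## From firing rates to spike timing

### Polynomial rules

We start with the case in which the problem is algebraic. Put $\psi(z)=-\Phi(-z)=\sum_{n\ge1}\kappa_nz^n/n!$. Since $\kappa_1>0$, the expansion

$$e^{xz}=\sum_{n\ge0}q_n(x)\frac{\psi(z)^n}{n!} \tag{7}$$

around $z=0$ defines polynomials $q_n$ of degree $n$, with $q_0=1$ and $q_n(0)=0$ for $n\ge1$. This is the classical construction of a sequence of binomial type [20]. Comparing powers of $\psi$ in $\mathbb E\,e^{(X_\alpha+u)z}=e^{\alpha\psi(z)}e^{uz}$ gives

$$\mathbb E\,q_n(X_\alpha+u)=\sum_{m=0}^n\frac{q_m(u)}{m!}\,\partial_\alpha^m\alpha^n. \tag{8}$$

In particular, $\mathbb E\,q_n(X_\alpha)=\alpha^n$. The polynomial rate rule $G=\sum c_{mn}\alpha^m\beta^n$ is thus produced by $g=\sum c_{mn}q_m(x)q_n(y)$. By Eqs. (5) and (8), the window of this rule is

$$W_{\alpha,\beta}(s)=\sum_{m,n\ge1}\frac{\partial_\alpha^m\partial_\beta^nG}{m!\,n!}\,\omega_{mn}(s),\qquad \omega_{mn}(s)=\int q_m(h(t))\,q_n(h(t-s))\,dt. \tag{9}$$

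For the exponential kernel, $q_1=x$ and $q_2=x^2-x/2$. Hence $\omega_{11}(s)=\frac12e^{-|s|}$ and

$$\omega_{12}(s)=\omega_{21}(-s)=\begin{cases}\frac1{12}e^{-s}, & s\ge0,\\[2pt] \frac13e^{-2|s|}-\frac14e^{-|s|}, & s<0.\end{cases} \tag{10}$$

This computation does not exclude that a rule with thresholds or saturations has the same $G$ and another window.

### General rules

The general answer depends on the plane curve

$$\Gamma:\ \xi\in\mathbb R\ \longmapsto\ \Phi(i\xi)=\int_0^\infty\big(1-e^{-i\xi h(t)}\big)\,dt. \tag{11}$$

We say that $\Gamma$ is *simple* if this map is injective.

**Result 1.** *Let $h$ be a kernel.*

*(a) Suppose that $\Gamma$ is simple. If two tame rules have the same rate rule for all sufficiently large $\alpha$ and $\beta$, then they are equal almost everywhere. They therefore have the same window for all $\alpha,\beta>\alpha_*$.*

*(b) Suppose that $\Phi(i\xi_1)=\Phi(i\xi_2)$ with $\xi_1\ne\xi_2$. Then the bounded rule*

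$$g(x,y)=(\sin\xi_1x-\sin\xi_2x)(\sin\xi_1y-\sin\xi_2y) \tag{12}$$

*has $G\equiv0$, while $W_{\alpha,\alpha}(0)>0$ for all $\alpha$ outside a discrete set.*

*(c) For the exponential kernel, $\Gamma$ is simple, and in (a) it suffices that the rate rules agree on a nonempty open set.*

The proof is in section S3. In case (a), two continuous tame rules with the same rate rule are the same function, so they also respond identically to correlated, bursty or periodic spike trains.

There is a version with finitely many measurements. Suppose that $\Gamma$ is simple, and fix $\alpha,\beta>\alpha_*$, a lag $s$ and a tolerance $\eta>0$. Then there are finitely many rate pairs $(\alpha_j,\beta_j)$ and coefficients $c_j$ such that

$$\Big|W_{\alpha,\beta}(s)-\sum_jc_j\,G(\alpha_j,\beta_j)\Big|\le\eta\sup|g| \tag{13}$$

for all bounded rules simultaneously. For the exponential kernel, the pairs can be chosen in any prescribed nonempty open set.

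Tameness cannot be replaced by polynomial growth. For the exponential kernel, a function $f$ of at most linear growth has zero mean at every rate exactly when $f(x)=x\,p(x)$ almost everywhere, with $p$ of period one and mean zero (section S6). The Dickman family is thus boundedly complete but not complete, which adds a natural example to those of [14–16].

### The shape of the kernel

The criterion of Result 1 can be decided for the kernels in common use (section S4).

**Result 2.** *Let $h$ be a kernel.*

*(a) If $\log h$ is convex on $(0,\infty)$, then $\Gamma$ is simple.*

*(b) If $\Gamma$ is simple, then*

$$\frac{\operatorname{Var}X_\alpha}{\mathbb E X_\alpha}=\frac{\kappa_2}{\kappa_1}\le\frac{h_*}{2}. \tag{14}$$

*(c) If $\log h$ is concave on $(0,\infty)$, then $\Gamma$ is simple only if $h(t)=h_*e^{-t/\tau}$ for some $\tau>0$.*

*(d) If $h$ attains its maximum at a point where $h'=0$, and $h'\le-M_0h$ on $[t_0,\infty)$ for some $M_0>0$, then $\Gamma$ is not simple.*

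Rates therefore determine timing for positive sums of decaying exponentials and for the power laws $(1+t)^{-p}$, $p>1$. They do not for the kernel $te^{-t}$, nor for $e^{-t}-e^{-t/\delta}$ with any $0<\delta<1$. The exponential trace has mean $\alpha$ and variance $\alpha/2$ [13], so it attains equality in Eq. (14).

### Consequences for BCM, Oja and balanced rules

Take the exponential kernel and the BCM rate rule $G=\alpha\beta(\beta-\theta)$, with a fixed threshold $\theta$. By Result 1 and Eq. (8), every tame rule that has this drift on an open set of rates equals $x(y^2-y/2-\theta y)$ almost everywhere. Its window is necessarily

$$W_{\alpha,\beta}(s)=\Big(\beta-\frac\theta2\Big)e^{-|s|}+\omega_{12}(s). \tag{15}$$

At all rates and for every $s>0$,

$$W_{\alpha,\beta}(s)-W_{\alpha,\beta}(-s)=\tfrac13\big(e^{-s}-e^{-2s}\big)>0. \tag{16}$$

The pre-before-post order is thus always favored, although the BCM rule makes no reference to order. Equation (15) has three regimes:

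- If $\beta-\theta/2<-1/12$, all lags depress.
- If $-1/12<\beta-\theta/2<1/4$, all positive lags potentiate and sufficiently negative lags depress.
- If $\beta-\theta/2\ge1/4$, all lags potentiate.

In the same way, the rule $g_0xy-(y^2+\varepsilon)w$ of [13] has the symmetric window $\frac12g_0e^{-|s|}$. Replacing $y^2$ by $y^2-y/2$ gives the only tame rule, up to null sets, whose mean drift is exactly $g_0\alpha\beta-(\beta^2+\varepsilon)w$. The symmetry of this window is an instance of a general constraint.

**Result 3.** *Suppose that $\Gamma$ is simple and $g$ is tame. If the area of $W_{\alpha,\beta}$ equals a constant $A$ for all sufficiently large $\alpha$ and $\beta$, then, for all $\alpha,\beta>\alpha_*$,*

$$W_{\alpha,\beta}(s)=\frac{A}{\kappa_1^2}\int h(t)\,h(t-s)\,dt. \tag{17}$$

*In particular, a rate-independent window is symmetric, and a window that is balanced at all large rates is zero.*

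To prove this, let $g_1=g-Axy/\kappa_1^2$. By Eq. (6), its rate rule satisfies $\partial_\alpha\partial_\beta G_1=0$ on some quadrant $\alpha,\beta\ge a$. On this quadrant,

$$G_1(\alpha,\beta)=G_1(\alpha,a)+G_1(a,\beta)-G_1(a,a).$$

The right-hand side is the rate rule of the tame rule $\mathbb E\,g_1(x,Y_a)+\mathbb E\,g_1(X_a,y)-G_1(a,a)$. By Result 1, $g_1$ equals this rule almost everywhere. A function of $x$ plus a function of $y$ has zero window, so only the term $Axy/\kappa_1^2$ contributes to Eq. (5).

### Reliable traces

We finally turn to the regime of large $\alpha$ and $\beta$, for which the mean-field theory of [13] was developed. There, Eq. (9) becomes an asymptotic expansion that holds even for discontinuous rules, whether or not $\Gamma$ is simple (section S5).

**Result 4.** *For every kernel and every integer $N\ge2$ there are constants $C$ and $a_N$ such that, for every bounded Borel rule, every $s$, and $a=\min(\alpha,\beta)\ge a_N$,*

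$$\Bigg|W_{\alpha,\beta}(s)-\sum_{\substack{m,n\ge1\\ m+n\le N}}\frac{\partial_\alpha^m\partial_\beta^nG}{m!\,n!}\,\omega_{mn}(s)\Bigg|\le\frac{C\sup|g|}{a^{(N+1)/2}}\int h(t)\,h(t-s)\,dt. \tag{18}$$

*Each derivative in the sum is at most $C\sup|g|\,a^{-(m+n)/2}$ in absolute value.*

For the exponential kernel, $N=3$ and $s>0$, this gives

$$W_{\alpha,\beta}(s)-W_{\alpha,\beta}(-s)=\frac{\partial_\alpha\partial_\beta^2G-\partial_\alpha^2\partial_\beta G}{6}\big(e^{-s}-e^{-2s}\big)+O\big(a^{-2}e^{-s}\sup|g|\big). \tag{19}$$

Up to this error, the sensitivity to spike order has the same shape for all bounded rules. Its sign and size are set by two third derivatives of the rate rule.

Result 4 also limits the failure described in Result 1(b). For any kernel, two bounded rules with the same rate rule have windows whose difference decays faster than every power of $a$.

## Discussion

We have shown that, when a tame rule reads one exponential trace per neuron, averaging over independent Poisson spike trains loses no information. The rate rule and the learning window cannot then be chosen separately. This gives predictions that do not depend on a parametric form of the rule, such as the window of Eq. (15) and the impossibility of nontrivial STDP that is balanced at all rates.

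The restriction to a single trace is essential. If each neuron has two traces, with kernels $e^{-t}$ and $e^{-2t}$, the rule $x_1y_2-x_2y_1$ has $G\equiv0$ and the odd window $\frac13\operatorname{sgn}(s)(e^{-|s|}-e^{-2|s|})$. Classical STDP rules also escape our results, because they read the spikes themselves in addition to the traces. Conversely, a nonzero window that is balanced at all rates excludes every tame rule of the form (3) with a log-convex kernel.

Our analysis has several limitations. First, it concerns the mean drift at a clamped weight and assumes that the kernel is known. We have not studied the coupled dynamics of weights and rates in a recurrent network.

Second, Result 1 is a uniqueness statement. We give no bound on the coefficients in Eq. (13), so a reconstruction from noisy data may be badly conditioned. Our only quantitative control for non-polynomial rules is Result 4.

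Finally, the rate rule was defined with Poisson trains. Whether the same conclusions hold when it is measured with the renewal trains of noisy integrate-and-fire neurons remains open.

## References

1. G. Bi and M. Poo. *J. Neurosci.* 18:10464, 1998.
2. P. J. Sjöström, G. G. Turrigiano and S. B. Nelson. *Neuron* 32:1149, 2001.
3. E. L. Bienenstock, L. N. Cooper and P. W. Munro. *J. Neurosci.* 2:32, 1982.
4. R. Kempter, W. Gerstner and J. L. van Hemmen. Hebbian learning and spiking neurons. *Phys. Rev. E* 59:4498, 1999.
5. E. M. Izhikevich and N. S. Desai. Relating STDP to BCM. *Neural Comput.* 15:1511, 2003.
6. J.-P. Pfister and W. Gerstner. *J. Neurosci.* 26:9673, 2006.
7. J. Gjorgjieva, C. Clopath, J. Audet and J.-P. Pfister. *PNAS* 108:19383, 2011.
8. H. Z. Shouval, M. F. Bear and L. N. Cooper. *PNAS* 99:10831, 2002.
9. M. Graupner and N. Brunel. *PNAS* 109:3991, 2012.
10. R. Echeveste and C. Gros. Two-trace model for spike-timing-dependent synaptic plasticity. arXiv:1410.0557.
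11. P. Robert and G. Vignoud. Stochastic models of neural synaptic plasticity. arXiv:2010.08195.
12. G. K. Ocker and B. Doiron. Training and spontaneous reinforcement of neuronal assemblies by spike timing. arXiv:1608.00064.
13. M. Vegué, A. Allard and P. Desrosiers. Firing rate distributions in plastic networks of spiking neurons. arXiv:2311.05442.
14. E. L. Lehmann and H. Scheffé. *Sankhyā* 10:305, 1950.
15. W. Hoeffding. Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5:278, 1977.
16. S. K. Bar-Lev and D. Plachky. Boundedly complete families which are not complete. *Metrika* 36:331, 1989.
17. D. J. Newman, J. T. Schwartz and H. S. Shapiro. On generators of the Banach algebras $l_1$ and $L_1(0,\infty)$. *Trans. Amer. Math. Soc.* 107:466, 1963.
18. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
19. R. Arratia, A. D. Barbour and S. Tavaré. *Logarithmic Combinatorial Structures*. EMS, 2003.
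20. G.-C. Rota, D. Kahaner and A. Odlyzko. *J. Math. Anal. Appl.* 42:684, 1973.
21. J. B. Garnett. *Bounded Analytic Functions*, chapter II. Academic Press, 1981.
22. Ch. Pommerenke. *Univalent Functions*, chapter 1. Vandenhoeck & Ruprecht, 1975.
23. W. Rudin. *Real and Complex Analysis*, 3rd edition, Theorem 20.5. McGraw-Hill, 1987.

---

# Supplementary Information

We write $\mathbb C_+=\{\operatorname{Re}\lambda>0\}$ and $\hat k(\xi)=\int e^{-i\xi x}k(x)\,dx$. For an integer $d\ge0$, $L^1_d$ denotes $L^1((1+|x|)^d dx)$. We set $D_uk=k(\cdot-u)-k$. The constant $C$ may change from line to line.

## S1. The stationary density of the trace

### General kernels

Let $u_0=h(t_0)$. If $\operatorname{Re}\lambda\ge0$, the integrand in Eq. (2) has nonnegative real part. Since $h$ decreases to zero on $[t_0,\infty)$, condition (ii) gives

$$\operatorname{Re}\Phi(\lambda)\ge\frac1M\int_{t_0}^\infty\operatorname{Re}\big(1-e^{-\lambda h}\big)\frac{-h'}{h}\,dt=\frac1M\operatorname{Re}\operatorname{Ein}(u_0\lambda).$$

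In the closed half-plane, $\operatorname{Ein}(z)=\log z+O(1)$ as $|z|\to\infty$. Hence

$$\operatorname{Re}\Phi(\lambda)\to\infty\quad\text{as }|\lambda|\to\infty,\ \operatorname{Re}\lambda\ge0. \tag{S1}$$

On the imaginary axis, $\operatorname{Ein}(i\xi)=\operatorname{Cin}\xi+i\operatorname{Si}\xi$, where

$$\operatorname{Cin}\xi=\int_0^\xi\frac{1-\cos v}{v}\,dv,\qquad \operatorname{Si}\xi=\int_0^\xi\frac{\sin v}{v}\,dv.$$

The function $\operatorname{Cin}$ is positive for $\xi\neq0$. It behaves as $\xi^2/4$ at zero and as $\log|\xi|$ at infinity. So there is $c>0$ such that

$$|e^{-\alpha\Phi(i\xi)}|\le(1+\xi^2)^{-c\alpha}\qquad(\xi\in\mathbb R,\ \alpha>0). \tag{S2}$$

Moreover, $|\Phi(i\xi)|\le\kappa_1|\xi|$, and $|\Phi^{(n)}(i\xi)|\le\kappa_n$ for $n\ge1$.

Put $\alpha_*=2/c$. For $\alpha>\alpha_*$, the products of $e^{-\alpha\Phi(i\xi)}$ with $1$, $\xi$, $\Phi(i\xi)$ and $\Phi(i\xi)^2$ are bounded in every Sobolev space $H^{d+1}(\mathbb R)$, locally uniformly in $\alpha$. By Cauchy–Schwarz and Plancherel, $\|k\|_{L^1_d}\le C\|\hat k\|_{H^{d+1}}$. It follows that $X_\alpha$ has a density $\rho_\alpha$, that $\rho_\alpha'\in L^1_d$, and that $\alpha\mapsto\rho_\alpha$ is $C^1$ with values in $L^1_d$. Consequently,

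$$\|D_u\rho_\alpha\|_{L^1_d}\le Cu\quad(0\le u\le h_*),\qquad \partial_\alpha\rho_\alpha=\int D_{h(t)}\rho_\alpha\,dt. \tag{S3}$$

The second identity holds because both sides have the transform $-\Phi(i\xi)e^{-\alpha\Phi(i\xi)}$.

For any rule of polynomial growth, Eq. (5) now reads

$$W_{\alpha,\beta}(s)=\int dt\iint g(x,y)\,D_{h(t)}\rho_\alpha(x)\,D_{h(t-s)}\rho_\beta(y)\,dx\,dy. \tag{S4}$$

By Eq. (S3), this converges absolutely, even after a further integration over $s$. That integration gives Eq. (6).

### The exponential kernel

Let $\sigma(du)=(\mathbf 1_{u<1}-e^{-u})\,du/u$ on $(0,\infty)$. This is a finite signed measure with moments of all orders. By Frullani's integral,

$$\operatorname{Ein}(\lambda)=\log(1+\lambda)+\int(1-e^{-\lambda u})\,\sigma(du).$$

Hence, for every $\alpha>0$,

$$\rho_\alpha=\gamma_\alpha*\exp_*\big(\alpha[\sigma-\sigma((0,\infty))\delta_0]\big),\qquad \gamma_\alpha(x)=\frac{x^{\alpha-1}e^{-x}}{\int_0^\infty v^{\alpha-1}e^{-v}dv}.$$

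Here $\exp_*$ is the exponential in the convolution algebra of measures on $[0,\infty)$ with weight $(1+x)^d$, so the second factor is entire in $\alpha$. The gamma density $\gamma_\alpha$ is holomorphic in $\alpha\in\mathbb C_+$ with values in $L^1_d$. For real $\alpha>0$ and $0\le u\le1$, it satisfies $\|D_u\gamma_\alpha\|_{L^1_d}\le Cu^{\min(\alpha,1)}$.

Both properties pass to $\rho_\alpha$. Since every positive power of $e^{-t}$ is integrable, Eqs. (S4) and (6) hold for all $\alpha,\beta>0$. In addition, the mean of any function of polynomial growth is analytic in the rates.

## S2. Outer Laplace transforms

We use the following facts about Hardy spaces of the half-plane [21]. A nonzero bounded holomorphic function on $\mathbb C_+$ is the product of a Blaschke product, a factor $e^{-b\lambda}$ with $b\ge0$, a singular inner function and a bounded outer function. The singular inner function has nontangential limit zero almost everywhere with respect to its defining measure. If $\Theta$ is bounded and outer, then $\Theta H^2(\mathbb C_+)$ is dense in $H^2(\mathbb C_+)$ (Beurling's theorem). Also, $|\widetilde\Theta|\le|\Theta|$ on $\mathbb C_+$ for every bounded holomorphic $\widetilde\Theta$ with the same boundary modulus.

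**Lemma S1.** *Let $\mu$ be a finite positive measure on $[0,\infty)$. Suppose that its Laplace transform $\Theta$ is entire, has no zero in $\mathbb C_+$, and satisfies $\lambda^{-1}\log\Theta(\lambda)\to0$ as $\lambda\to+\infty$. Then $\Theta$ is outer. Furthermore, if $\varphi$ is Borel, $|\varphi(x)|\le C/x$, and $\int\varphi(x+u)\,\mu(du)=0$ for almost every $x>0$, then $\varphi=0$ almost everywhere.*

*Proof.* The Blaschke product is trivial because there are no zeros, and $b=0$ by the condition at infinity. The measure of the singular factor is concentrated on the zeros of $\Theta$ on the imaginary axis, so it is purely atomic. An atom at $i\xi_0$ would give $|\Theta(i\xi_0+x)|\le Ce^{-c'/x}$ as $x\downarrow0$, with $c'>0$. This is impossible for a nonzero entire function. Thus $\Theta$ is outer.

Fix $\delta>0$. The function $\varphi(\delta+\cdot)$ belongs to $L^2(0,\infty)$. By Fubini's theorem, it annihilates $\mu*k$ for every $k\in L^2(0,\infty)$. These convolutions are dense in $L^2(0,\infty)$, by the Paley–Wiener and Beurling theorems. So $\varphi=0$ almost everywhere on $(\delta,\infty)$. ∎

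## S3. Proof of Result 1

### Univalence and polynomial approximation

Suppose that $\Gamma$ is simple. The set $\overline{\mathbb C}_+\cup\{\infty\}$ is a closed disk in the Riemann sphere. By Eq. (S1), the function

$$r(\lambda)=\frac1{1+\Phi(\lambda)},\qquad r(\infty)=0,$$

is continuous on this disk. It is holomorphic inside and injective on the boundary.

By the Darboux–Picard theorem [22], such a function maps the closed disk bijectively onto the closure of a Jordan domain. In particular, $\Phi'$ has no zero in $\mathbb C_+$.

By Mergelyan's theorem [23], a function that is continuous on a closed Jordan domain and holomorphic inside is a uniform limit of polynomials. Composing with $r$, we find that every function that is continuous on $\overline{\mathbb C}_+\cup\{\infty\}$ and holomorphic in $\mathbb C_+$ is a uniform limit of polynomials in $r$.

### Decaying functions of one trace

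**Lemma S2.** *Suppose that $\Gamma$ is simple. If $\varphi$ is Borel, $|\varphi(x)|\le C/x$, and $\mathbb E\,\varphi(X_\alpha)=0$ for all large $\alpha$, then $\varphi=0$ almost everywhere.*

*Proof.* Let $\mathcal H$ be the space of complex functions in the Sobolev space $H^1(\mathbb R)$ that vanish on $(-\infty,0]$. Each $k\in\mathcal H$ satisfies $|k(x)|\le\sqrt x\,\|k'\|_2$, so

$$\int_0^\infty\frac{|k(x)|}{x}\,dx\le2\|k'\|_2+\|k\|_2.$$

The set $V=\{k\in\mathcal H:\int\varphi k=0\}$ is therefore a closed subspace.

Choose $a>2/c$ such that $\mathbb E\,\varphi(X_\alpha)=0$ for $\alpha\ge a$. For these $\alpha$ we have $|\hat\rho_\alpha|\le|\hat\rho_a|$, and $(1+|\xi|)\hat\rho_a\in L^2$ by Eq. (S2). So $\alpha\mapsto\rho_\alpha$ is a bounded continuous map from $[a,\infty)$ to $V$. For $n\ge1$, the space $V$ thus contains

$$\int_0^\infty\rho_{a+\alpha}\,\frac{\alpha^{n-1}e^{-\alpha}}{(n-1)!}\,d\alpha,$$

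whose transform is $r(i\xi)^n\hat\rho_a(\xi)$. It also contains $\rho_a$, which is the case $n=0$.

For $u\ge0$ and $\eta>0$, the function $e^{-u\lambda}/(1+\eta\lambda)$ is a uniform limit of polynomials in $r$. Hence $V$ contains the function with transform $e^{-iu\xi}\hat\rho_a(\xi)/(1+i\eta\xi)$. Letting $\eta\to0$, dominated convergence gives $\rho_a(\cdot-u)\in V$, that is,

$$\int\varphi(u+x)\,\rho_a(x)\,dx=0\qquad(u\ge0).$$

The Laplace transform $e^{-a\Phi}$ of $\rho_a$ is entire and has no zeros. Also, $\Phi(\lambda)/\lambda\to0$ as $\lambda\to+\infty$, by dominated convergence. Lemma S1 gives $\varphi=0$ almost everywhere. ∎

### Bounded and polynomial functions of one trace

The trace is a sum of terms $h(t_k)$ over the ages $t_k$ of past spikes, and it is almost surely positive. The Mecke formula [18] gives the size-bias identity

$$\mathbb E[X_\alpha\varphi(X_\alpha)]=\alpha\int h(t)\,\mathbb E\,\varphi(X_\alpha+h(t))\,dt,$$

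which is classical in the Dickman case [19]. Let $K$ be the image of the measure $h(t)\,dt$ under $h$. Taking $\varphi(x)=f(x)/x$, we obtain

$$\mathbb E f(X_\alpha)=\alpha\,\mathbb E\,(Tf)(X_\alpha),\qquad (Tf)(x)=\int\frac{f(x+u)}{x+u}\,K(du), \tag{S5}$$

whenever $\mathbb E|f(X_\alpha)|<\infty$. The operator $T$ preserves the property of having zero mean and gains one power of decay.

Suppose that $f$ is bounded and $\mathbb Ef(X_\alpha)=0$ for all large $\alpha$. Then $|Tf(x)|\le\kappa_1\sup|f|/x$, so $Tf=0$ almost everywhere by Lemma S2. The Laplace transform of $K$ is $\Phi'$, which is entire and has no zero in $\mathbb C_+$. For real $\lambda>0$, condition (ii) gives

$$\kappa_1\ge\Phi'(\lambda)\ge\frac1M\int_0^{u_0}e^{-\lambda u}\,du.$$

Lemma S1 therefore applies to $K$. It shows that $\Phi'$ is outer and that $f(x)/x=0$ almost everywhere.

The same conclusion holds if $f$ is the sum of a polynomial $P$ and a bounded function. Indeed, by Eq. (8), $\mathbb EP(X_\alpha)$ is a polynomial in $\alpha$ of the same degree as $P$. If $\mathbb Ef(X_\alpha)=0$ for large $\alpha$, this polynomial is bounded at infinity. So $P$ is constant and $f$ is bounded.

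### Rules of two traces

By linearity, part (a) reduces to the case of a tame rule with $G(\alpha,\beta)=0$ for $\alpha,\beta\ge a$, where $a>\alpha_*$.

For fixed $\beta\ge a$, the function $x\mapsto\mathbb E\,g(x,Y_\beta)$ is a polynomial plus a bounded function. By the previous step it vanishes almost everywhere. Thus, for almost every $x$, we have $\mathbb E\,g(x,Y_\beta)=0$ for all rational $\beta\ge a$. By continuity in $\beta$, this holds for all $\beta\ge a$. The function $g(x,\cdot)$ is also a polynomial plus a bounded function, so it vanishes almost everywhere. Hence $g=0$ almost everywhere, and $W=0$ by Eq. (S4). This proves (a).

Part (c) follows from the analyticity established in section S1 and from Result 2(a), whose proof below is independent of this section.

To obtain Eq. (13), apply the Hahn–Banach theorem to (a) or (c). It shows that the products $\rho_{\alpha'}(x)\rho_{\beta'}(y)$, with $(\alpha',\beta')$ in the relevant set of rates, span a dense subspace of $L^1((0,\infty)^2)$. By Eq. (S4), $W_{\alpha,\beta}(s)$ is the integral of $g$ against a fixed $L^1$ function. It suffices to approximate that function within $\eta$.

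### Curves with a self-intersection

Suppose that $\Phi(i\xi_1)=\Phi(i\xi_2)=\zeta$, and let $f(x)=\sin\xi_1x-\sin\xi_2x$. By Eq. (2),

$$A_\alpha(u):=\mathbb Ef(X_\alpha+u)=\operatorname{Re}\big[i\,e^{-\alpha\zeta}\big(e^{-i\xi_1u}-e^{-i\xi_2u}\big)\big].$$

Since $A_\alpha(0)=0$, the rule (12) has $G\equiv0$ and $W_{\alpha,\alpha}(0)=\int A_\alpha(h(t))^2\,dt$. The derivative $A_\alpha'(0)=(\xi_1-\xi_2)\operatorname{Re}e^{-\alpha\zeta}$ is nonzero unless $\cos(\alpha\operatorname{Im}\zeta)=0$. As $h$ is positive and tends to zero, the integral is then positive. This proves (b).

## S4. Proof of Result 2

### Log-convex kernels

An integrable log-convex kernel is strictly decreasing, and $-h'/h$ is positive and nonincreasing (we use right derivatives). The change of variables $u=h(t)$ turns $dt$ into $k(u)\,du/u$, where $k=h/|h'|$ is a nonincreasing function of $u\in(0,h_*)$.

Extend $k$ by zero beyond $h_*$. Then $k(u)=\mu((u,\infty))$ almost everywhere, for a positive measure $\mu$ on $(0,h_*]$ with $\int v\,\mu(dv)=\kappa_1$. Fubini's theorem gives

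$$\Phi(i\xi)=\int\operatorname{Cin}(\xi v)\,\mu(dv)+i\int\operatorname{Si}(\xi v)\,\mu(dv).$$

The function $\operatorname{Cin}$ is even and strictly increasing on $[0,\infty)$, so the real part determines $|\xi|$. The function $\operatorname{Si}$ is odd and positive on $(0,\infty)$, so the imaginary part determines the sign of $\xi$. This proves (a).

### A necessary condition

If $\Gamma$ is simple, then $\Phi'$ is outer, as shown in section S3. The function $e^{-\lambda h_*}\Phi'(-\lambda)$ is bounded on $\mathbb C_+$ and has the same modulus as $\Phi'$ on the imaginary axis. By section S2,

$$\int h\,e^{-\lambda(h_*-h)}\,dt\le\int h\,e^{-\lambda h}\,dt\qquad(\lambda\ge0). \tag{S6}$$

The two sides agree at $\lambda=0$. Comparing their derivatives there gives $\kappa_2-h_*\kappa_1\le-\kappa_2$, which is (b).

### Log-concave kernels

Log-concave functions satisfy the reverse of Eq. (14). This is a known comparison of norms, and we include a proof because we need the equality case.

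For $v>0$, the set $\{t>0:h(t)>h_*e^{-v}\}$ is an interval $(t_-(v),t_+(v))$, with $t_+$ concave and $t_-$ convex. Its length $\ell(v)$ is positive and concave, so $\ell(v)/v$ is nonincreasing. The layer-cake formula gives

$$\kappa_n=h_*^n\int_0^\infty e^{-v}\,\ell(v/n)\,dv.$$

Since $\ell(v/2)\ge\ell(v)/2$, we get $2\kappa_2\ge h_*\kappa_1$.

If $\Gamma$ is simple, (b) forces equality. The monotone function $\ell(v)/v$ then takes the same value at $v$ and $v/2$ for every $v$, so $\ell(v)=\tau v$ for some $\tau>0$. It follows that $t_-=t_+-\ell$ is both concave and convex, hence affine. It tends to zero as $v\to\infty$, because $h>0$ on $(0,\infty)$. Thus $t_-=0$ and $t_+(v)=\tau v$, which means that $h(t)=h_*e^{-t/\tau}$. This proves (c).

### Kernels with a rounded peak

Under the assumptions of (d), splitting the integral at $t_0$ gives

$$\lambda\int h\,e^{-\lambda h}\,dt\le\frac{t_0}{e}+\frac1{M_0}.$$

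Let $t_*$ be a point where $h=h_*$ and $h'=0$, and fix $L>0$. On the interval $|t-t_*|\le L/\lambda$, the quantity $\lambda(h_*-h(t))$ tends to zero uniformly as $\lambda\to\infty$. Therefore

$$\liminf_{\lambda\to\infty}\ \lambda\int h\,e^{-\lambda(h_*-h)}\,dt\ge2Lh_*.$$

Since $L$ is arbitrary, Eq. (S6) fails. This proves (d).

## S5. Proof of Result 4

**Lemma S3.** *Let $j\ge1$ be an integer. Let $E\in C^1(\mathbb R)$ satisfy $|E(\xi)|\le B|\xi|^j$ and $|E'(\xi)|\le B|\xi|^{j-1}$. For $\alpha$ large enough, the function $k$ with $\hat k=E\hat\rho_\alpha$ satisfies $\|k\|_1\le CB\alpha^{-j/2}$. The constant $C$ and the threshold on $\alpha$ depend only on $h$ and $j$.*

*Proof.* Translating $k$ does not change its norm, so we may replace $\hat\rho_\alpha$ by

$$\chi(\xi)=e^{-\alpha(\Phi(i\xi)-i\kappa_1\xi)}.$$

Since $|\Phi'(i\xi)-\kappa_1|\le\kappa_2|\xi|$, we have $|\chi'|\le\alpha\kappa_2|\xi||\chi|$. By Eq. (S2), for each fixed $p\ge0$ and large $\alpha$,

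$$\int|\xi|^{2p}|\chi|^2\,d\xi\le\int|\xi|^{2p}(1+\xi^2)^{-2c\alpha}\,d\xi\le C\alpha^{-p-1/2}.$$

Hence $\|E\chi\|_2\le CB\alpha^{-j/2-1/4}$ and $\|(E\chi)'\|_2\le CB\alpha^{-j/2+1/4}$. Carlson's inequality $\|k\|_1^2\le C\|k\|_2\|xk\|_2$ and Plancherel's theorem complete the proof. ∎

For $\alpha$ large, the argument of section S1 shows that $\alpha\mapsto\rho_\alpha$ is $C^N$ with values in $L^1$. The transform of $\partial_\alpha^m\rho_\alpha$ is $(-\Phi(i\xi))^m\hat\rho_\alpha$, so Lemma S3 gives

$$\|\partial_\alpha^m\rho_\alpha\|_1\le C\alpha^{-m/2}\qquad(1\le m\le N). \tag{S7}$$

This proves the bound on the derivatives of $G$.

Next, for $0\le u\le h_*$, consider

$$E_u(\xi)=e^{-iu\xi}-\sum_{m=0}^N\frac{q_m(u)}{m!}\big(-\Phi(i\xi)\big)^m.$$

This function is entire in $(u,\xi)$ and vanishes at $u=0$. By Eq. (7) with $z=-i\xi$, it vanishes to order $N+1$ at $\xi=0$. It is therefore $u\,\xi^{N+1}$ times an entire function, and for $|\xi|\le1$,

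$$|E_u(\xi)|\le Cu|\xi|^{N+1},\qquad |E_u'(\xi)|\le Cu|\xi|^N.$$

For $|\xi|\ge1$, the same bounds follow from $|e^{-iu\xi}-1|\le u|\xi|$, from $|q_m(u)|\le Cu$ for $m\ge1$, and from the bounds on $\Phi$ and $\Phi'$ in section S1. Lemma S3 now gives

$$\Big\|D_u\rho_\alpha-\sum_{m=1}^N\frac{q_m(u)}{m!}\,\partial_\alpha^m\rho_\alpha\Big\|_1\le Cu\,\alpha^{-(N+1)/2}. \tag{S8}$$

We insert this expansion into Eq. (S4), once with $(u,\alpha)$ and once with $(v,\beta)$, where $u=h(t)$ and $v=h(t-s)$. The products of terms with $m+n\le N$ give the sum in Eq. (18). By Eqs. (S7) and (S8), every other product has $L^1$ norm at most $Cuv\,a^{-(N+1)/2}$. Integrating over $t$ proves Eq. (18).

## S6. Functions of linear growth for the exponential kernel

For the exponential kernel, $K$ is Lebesgue measure on $(0,1)$, so

$$(Tf)(x)=\int_x^{x+1}\frac{f(v)}{v}\,dv.$$

Let $f$ be Borel with $|f(x)|\le C(1+x)$. If $f(x)=x\,p(x)$ almost everywhere, with $p$ of period one and mean zero, then $Tf=0$. By Eq. (S5), $\mathbb Ef(X_\alpha)=0$ for all $\alpha$.

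Conversely, suppose that $\mathbb Ef(X_\alpha)=0$ for all $\alpha$. We have

$$|Tf(x)|\le C\big(1+\log(1+1/x)\big),\qquad |T^2f(x)|\le C/x.$$

Applying Eq. (S5) twice and then Lemma S2 shows that the continuous function $T^2f$ vanishes. Differentiating, we find that $Tf(x)/x$ has period one. It tends to zero at infinity, so $Tf=0$. Differentiating again shows that $f(x)/x$ agrees almost everywhere with a function of period one. Its mean is zero because $Tf=0$.

Finally, take $f(x)=x\sin2\pi x$ and $g(x,y)=f(x)f(y)$, so that $G\equiv0$. Applying the first part to $p(x)=\sin2\pi(x+u)$ gives

$$\mathbb Ef(X_\alpha+u)=u\,\operatorname{Im}\big[e^{2\pi iu}\,e^{-\alpha\Phi(-2\pi i)}\big],$$

which is not identically zero on $(0,1)$. Hence $W_{\alpha,\alpha}(0)>0$ for every $\alpha>0$, and Result 1(a) does not extend to all rules of polynomial growth.
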